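\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ep}{\mathrm{ep}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\argmin}{\mathop{\mathrm{argmin}}}

\title{Sharp Moment Thresholds for Bootstrap Confidence Regions\\ in Kernel Ridge Regression under Covariate Shift}
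\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shang, Sang and Jin proposed a multiplier bootstrap confidence region for kernel ridge regression on integrated data and studied it under sub-Gaussian errors. We determine how many error moments it needs under covariate shift. We assume comparable leverages, negligible smoothing bias, and an effective dimension $D\to\infty$ with $D^2\log n=o(n)$. The errors are nondegenerate, have bounded conditional $q$th moments, and may be skewed and heteroscedastic. For bounded weights of mean and variance one, other than double-or-nothing weights, there are two thresholds. Coverage is asymptotically exact if $D\ll n^{2-4/q}$, and can tend to one if $D\gg n^{2-4/q}$. At sufficiently high confidence levels, coverage is asymptotically at least nominal if $D\gg n^{4/q-2}$, and can tend to zero if $D\ll n^{4/q-2}$. These levels include 95\% for the weights suggested by those authors. The unmodified region therefore tolerates skewed errors of infinite variance. Double-or-nothing weights are exact for every $q>2$, but for periodic splines with uniform design their coverage can tend to zero for every $q<2$. Enlarging their radius by any fixed factor greater than one restores coverage if $D\gg n^{2/q-1}$. If $D\ll n^{2/q-1}$, no uniformly valid region of any kind has diameter of order $\sqrt{D/n}$ under Gaussian errors. For periodic cubic splines with rate-optimal tuning, the critical moment orders are $20/9$, $2$, $20/11$ and $5/3$.
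\end{abstract}

\noindent\textbf{MSC:} Primary 62G20; secondary 62G09, 62G15.\\
\textbf{Keywords:} multiplier bootstrap, confidence region, infinite variance, lower bound, data integration.

\section{Introduction}

Medical costs, insurance claims and biomarker concentrations occasionally take extreme values, usually in one direction. When several datasets are integrated, a heavy tail in any one of them is inherited by the pooled sample. It is thus useful to know which tail conditions an inferential procedure really requires. \citet{ssj} proposed a global confidence region for a nonparametric mean function, obtained by refitting a pooled kernel ridge estimator with random weights. Their consistency result for this region, Theorem 4.4 of that paper, assumes that the squared errors have an exponential moment. This article finds how far that assumption can be weakened when the target and source means agree.

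Experience with the sample mean suggests that one cannot go much below a finite variance. Efron's bootstrap of the mean is inconsistent outside the domain of attraction of the normal law \citep{athreya,gz}. The usual remedies are to resample fewer observations, or to assume symmetry and flip signs \citep{hartigan,cgt}. We show that the answer for the global region is different. It remains valid for some moment orders below two, with no symmetry and no change to the procedure, and sign flipping is the one choice of weights for which this can fail.

The reason is as follows. To first order, the squared loss is a quadratic form $\sum_{i,j}e_ie_jA_{ij}$ in the errors. Its bootstrap version is $\sum_{i,j}\xi_i\xi_je_ie_jA_{ij}$, where the $\xi_i$ are the centered weights. The diagonal of the first form is the conditional mean of the second, so its sampling fluctuation cancels however heavy the tails are. There remain the two off-diagonal parts and the term $\sum_i(\xi_i^2-1)e_i^2A_{ii}$, which has no counterpart in the loss. This extra term spoils exactness at a moment order above two. It also protects the region: in a range of orders below two, it dominates whenever the normal approximation to the off-diagonal parts is in doubt. It vanishes precisely for the double-or-nothing weights, for which $\xi_i=\pm1$.

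Our contributions are stated in terms of the pooled sample size $n$, the effective dimension $D$ and the order $q$ of a conditional moment bound. All of them use the leverage, growth, bias and nondegeneracy conditions of Section \ref{sec:assumptions}. First, we locate the threshold for exact coverage at $D\asymp n^{2-4/q}$ for every bounded weight law except double-or-nothing, which is exact for all $q>2$. Second, for the former laws and confidence levels above an explicit bound, we locate the threshold for valid coverage at $D\asymp n^{4/q-2}$. The negative half of this result holds for every radius that is as tight as the bootstrap radius under Gaussian errors. Third, for periodic splines with uniform design and any $q<2$, we construct errors under which the double-or-nothing region has coverage tending to zero. Fourth, we locate at $D\asymp n^{2/q-1}$ the threshold for the existence of any valid region with the usual diameter under Gaussian errors. The source samples may be empty, and to our knowledge the results are new for a single sample as well.

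Section \ref{sec:methods} describes the procedure and Section \ref{sec:assumptions} gives the assumptions. Section \ref{sec:asymptotic} states the theorems, compares them with earlier work and evaluates the thresholds for Sobolev spaces. Section \ref{sec:conclusions} concludes, and Section \ref{sec:proofs} contains the proofs.

\section{Estimation and inference under covariate shift}\label{sec:methods}

\subsection{The pooled estimator}

List the target and source observations together as independent pairs $(X_i,Y_i)\in\cX\times\mathbb R$, $1\le i\le n$, with
\[
Y_i=f_*(X_i)+e_i,\qquad \E[e_i\mid X_i]=0 .
\]
The law of $X_i$ depends on the dataset from which observation $i$ comes, and the number of datasets is unrestricted. The mean $f_*$ belongs to a fixed separable reproducing kernel Hilbert space (RKHS) $\cH$ that contains the constants. For weights $\omega=(\omega_1,\dots,\omega_n)$ and a deterministic $\lambda=\lambda_n>0$, let
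\[
\widehat f^\omega=\argmin_{f\in\cH}\Big\{\frac1n\sum_{i=1}^n\omega_i(Y_i-f(X_i))^2+\lambda\|f\|_\cH^2\Big\}.
\]
The estimator $\widehat f$ corresponds to unit weights.

\subsection{Global bootstrap inference}

The bootstrap weights are i.i.d.\ and independent of the data. Their law is fixed, bounded and nonnegative, with mean one and variance one. We call the uniform law on $\{0,2\}$ \emph{double-or-nothing}, and every other such law \emph{ordinary}. \citet{ssj} use positive weights, which are always ordinary, and suggest the density
\begin{equation}\label{ssjweights}
\tfrac34\,1\{0\le w\le1\}+\tfrac1{12}\,1\{1<w\le4\}.
\end{equation}
Write $\|f\|_\ep^2=n^{-1}\sum_if(X_i)^2$ and
\[
T=\|\widehat f-f_*\|_\ep^2,\qquad T^*=\|\widehat f^\omega-\widehat f\|_\ep^2 .
\]
Let $\Pr_*$ and $\E_*$ denote probability and expectation given the data. For $0<\alpha<1/2$, the confidence region is
\[
\cR_\alpha=\{f\in\cH:\|f-\widehat f\|_\ep\le r_\alpha\},\qquad
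r_\alpha^2=\inf\{t:\Pr_*(T^*\le t)\ge1-\alpha\}.
\]
We use the exact conditional quantile, so there is no Monte Carlo error.

\section{Assumptions and an RKHS framework}\label{sec:assumptions}

As in \citet{ssj}, put
\[
V(f,g)=\frac1n\sum_{i=1}^n\E[f(X_i)g(X_i)],\qquad \langle f,g\rangle=V(f,g)+\lambda\langle f,g\rangle_\cH ,
\]
and $V(f)=V(f,f)$. Let $\|\cdot\|$ and $K$ be the norm and reproducing kernel of $\langle\cdot,\cdot\rangle$, and let $K_x=K(x,\cdot)$. Define the operator $\cP_\lambda$ by $\langle\cP_\lambda f,g\rangle=\lambda\langle f,g\rangle_\cH$.

\begin{assumption}\label{A1} (Leverage and growth)
There are a constant $C_0$ and a sequence $D=D_n\to\infty$ such that $D^2\log n=o(n)$ and
\[
C_0^{-1}D\le V(K_x)\le K(x,x)\le C_0D\qquad\text{for all }x\in\cX .
\]
\end{assumption}

\begin{assumption}\label{A2} (Negligible bias)
$\|\cP_\lambda f_*\|^2=o(\sqrt D/n)$.
\end{assumption}

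\begin{assumption}\label{A3} (Moment condition)
For constants $q\in(1,4]$ and $L\ge4$, and for every $i$,
\[
\E[|e_i|^q\mid X_i]\le L\quad\text{and}\quad \E[|e_i|\mid X_i]\ge L^{-1}\quad\text{almost surely.}
\]
\end{assumption}

\begin{remark}
The quantity $D$ plays the role of $h^{-1}$ in \citet{ssj}, and their Assumptions 1 and 2 give $K(x,x)\le C_0D$. The pointwise lower bound on $V(K_x)$ is an additional requirement, which we verify in Example \ref{ex}. No entropy condition is used. Their bias condition is $nV(\cP_\lambda f_*)=o(1)$. In their examples it is deduced from $n\|\cP_\lambda f_*\|^2=o(1)$, which implies Assumption \ref{A2}. We take $L\ge4$ so that standard normal errors satisfy Assumption \ref{A3} with strict inequalities.
\end{remark}

Fix covariate laws and $\lambda_n$ satisfying Assumption \ref{A1}. A \emph{$q$-model} is a sequence, indexed by $n$, of mean functions and conditional error laws satisfying Assumptions \ref{A2} and \ref{A3}. We say that a confidence region
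\begin{itemize}
\item is \emph{exact at $q$} if its coverage probability tends to $1-\alpha$ in every $q$-model;
\item is \emph{valid at $q$} if its coverage probability has lower limit at least $1-\alpha$ in every $q$-model;
\item \emph{collapses at $q$} if its coverage probability tends to zero in some $q$-model.
\end{itemize}
Exactness and validity are thus uniform over error laws, which may depend on the covariate and on the dataset. In all our counterexamples the errors are i.i.d.\ and independent of the covariates.

\section{Asymptotic analysis}\label{sec:asymptotic}

\subsection{Exact coverage}

\begin{theorem}\label{thm:exact}
Suppose that Assumption \ref{A1} holds and $2<q\le4$.
\begin{itemize}
\item[(1).] With double-or-nothing weights, $\cR_\alpha$ is exact at $q$.
\item[(2).] With ordinary weights, $\cR_\alpha$ is exact at $q$ if $D=o(n^{2-4/q})$.
\item[(3).] With ordinary weights, if $n^{2-4/q}=o(D)$, then the coverage of $\cR_\alpha$ tends to one in some $q$-model.
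\end{itemize}
\end{theorem}

Gaussian and bootstrap approximations for Euclidean norms in growing dimension have been studied by \citet{sz}, \citet{zhilova}, \citet{fk} and \citet{nssu}, among others. \citet{xzw} proved an invariance principle for squared norms under $2+\delta$ moments. For kernel ridge regression, \citet{sv} developed bootstrap inference under light tails, and \citet{mmmg} obtained estimation rates under polynomial tails. That sign multipliers leave the diagonal of a quadratic form unchanged is familiar from randomization tests \citep{wx}. The proof of Theorem \ref{thm:exact} combines this observation with the central limit theorem of \citet{dejong}, which is also the tool of \citet{ssj}. The results below concern infinite variance, where the loss need not be asymptotically normal.

\subsection{Valid coverage and lower bounds}

Put $\xi_i=\omega_i-1$ and $\eta_i=\xi_i^2-1$. For ordinary weights, $\E\eta_1^2>0$. Define
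\[
\kappa=\max\Big\{3,\frac{\E\eta_1^4}{(\E\eta_1^2)^2}\Big\},\qquad
S_a=\frac{\sum_ia_i\eta_i}{(\E\eta_1^2)^{1/2}},\qquad
p_\omega=\inf_a\E\min\Big\{\frac{(S_a)_+}{\sqrt\kappa},1\Big\},
\]
where $a$ ranges over finite vectors with $a_i\ge0$ and $\sum_i a_i^2=1$. Let
\[
\alpha_\omega=\min\{1/8,\ p_\omega/(1+p_\omega)\}.
\]
Lemma \ref{lem:quantile} shows that $\alpha_\omega\ge1/(3\kappa+1)$ for every ordinary law, and that $\alpha_\omega\ge6/113>0.05$ for the law \eqref{ssjweights}.

\begin{theorem}\label{thm:valid}
Suppose that Assumption \ref{A1} holds and $1<q\le4$.
\begin{itemize}
\item[(1).] If $n^{4/q-2}=o(D)$, the weights are ordinary and $\alpha<\alpha_\omega$, then $\cR_\alpha$ is valid at $q$.
\item[(2).] If $D=o(n^{4/q-2})$, then $\cR_\alpha$ collapses at $q$ for every weight law and every $\alpha$. So does every region $\{f:\|f-\widehat f\|_\ep\le\widehat r\}$ whose data-driven radius satisfies
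\begin{equation}\label{tight}
\widehat r^{\,2}\le T+O_\Pr(\sqrt D/n)
\end{equation}
whenever the errors are standard normal and Assumption \ref{A2} holds.
\end{itemize}
\end{theorem}

The rate condition in Part (1) is automatic for $q\ge2$. When $D$ grows polynomially, it also holds on an interval of orders $q<2$. The next theorem shows that double-or-nothing weights have to be excluded. Let $H^\beta$ be the periodic Sobolev space on $[0,1]^d$, with $\|f\|_\cH^2=\sum_{\nu\in\mathbb Z^d}(1+|2\pi\nu|^{2\beta})|f_\nu|^2$ in terms of Fourier coefficients.

\begin{theorem}\label{thm:sign}
Let $\cH=H^\beta$ for an integer $\beta>d/2$, let the covariates be uniform, and suppose that Assumption \ref{A1} holds. With double-or-nothing weights, $\cR_\alpha$ collapses at every $q\in(1,2)$, for every $\alpha$.
\end{theorem}

Condition \eqref{tight} requires accuracy on the scale of the standard deviation of $T$ under Gaussian errors. If only the order of the radius matters, there is one further threshold.

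\begin{theorem}\label{thm:order}
Suppose that Assumption \ref{A1} holds and $1<q\le2$.
\begin{itemize}
\item[(1).] If $n^{2/q-1}=o(D)$ and the weights are double-or-nothing, then $r_\alpha^2/T\to1$ in probability in every $q$-model. Hence, for any fixed $c>1$, the ball of radius $cr_\alpha$ about $\widehat f$ has coverage tending to one. Under standard normal errors its radius is $O_\Pr(\sqrt{D/n})$.
\item[(2).] If $D=o(n^{2/q-1})$, there is a sequence $\rho_n\to\infty$ with the following property. Let $\mathcal C$ be any confidence region that is valid at $q$. When $f_*=0$ and the errors are standard normal, the $\|\cdot\|_\ep$-diameter of $\mathcal C$ is at least $\sqrt{\rho_nD/n}$ with probability at least $1-2\alpha-o(1)$.
\end{itemize}
\end{theorem}

The second parts of Theorems \ref{thm:valid} and \ref{thm:order} hide a shift of the mean behind an atom that is too rare to be observed. This device is due to \citet{bs}, and the size $n^{1/q-1}$ of the shift is known from mean estimation \citep{dllo}. The first parts show that no other feature of the errors gives a stronger obstruction. Theorem \ref{thm:sign} needs a different construction, with observed outliers of two sizes and opposite signs.

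The failures of the bootstrap also occur for error laws that do not change with $n$.

\begin{corollary}\label{cor:fixed}
In each of Theorems \ref{thm:exact}(3), \ref{thm:valid}(2) and \ref{thm:sign}, the stated limit of the coverage of $\cR_\alpha$ is attained along a subsequence with $f_*=0$ and a single centered error law having a finite $q$th moment.
\end{corollary}

\subsection{Example}

\begin{example}\label{ex}
Let $\cH=H^\beta$ with $\beta>d/2$, and let the covariate densities be uniformly bounded away from zero and infinity. Put $D=\lambda^{-d/(2\beta)}$, where $\lambda\le1$. Then
\[
K(x,x)=\sup_{f\ne0}\frac{f(x)^2}{V(f)+\lambda\|f\|_\cH^2}\asymp\sum_{\nu\in\mathbb Z^d}\frac1{1+\lambda+\lambda|2\pi\nu|^{2\beta}}\asymp D .
\]
Use this bound with $t\lambda$ in place of $\lambda$, for $0<t<1$, and apply it to the original function $K_x$. This gives
\[
K(x,x)^2\le Ct^{-d/(2\beta)}D\,\{V(K_x)+tK(x,x)\}.
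\]
Since $d<2\beta$, a small constant $t$ yields $V(K_x)\ge cD$.

Now take the rate-optimal $\lambda\asymp n^{-2\beta/(2\beta+d)}$, so that $D\asymp n^{d/(2\beta+d)}$. Assumption \ref{A1} holds for all $\beta>d/2$, whereas Example 1 of \citet{ssj} requires $\beta>(3+\sqrt5)d/4$. Assumption \ref{A2} reads $\|\cP_\lambda f_*\|^2=o(\lambda^{1+d/(4\beta)})$. The critical moment orders are $2$ and
\[
q_+=2+\frac{2d}{4\beta+d},\qquad q_-=2-\frac{2d}{4\beta+3d},\qquad q_0=2-\frac d{\beta+d}.
\]
For $\alpha<\alpha_\omega$ we obtain the following table. The entry marked $\dagger$ uses integer $\beta$ and uniform covariates.
\begin{center}
\begin{tabular}{lll}
\toprule
Moment order & Ordinary weights & Double-or-nothing weights\\
\midrule
$q>q_+$ & exact & exact\\
$2<q<q_+$ & valid, not exact & exact\\
$q_-<q<2$ & valid, not exact & collapses$^\dagger$\\
$q<q_-$ & collapses & collapses\\
\bottomrule
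\end{tabular}
\end{center}
A valid region with diameter $O_\Pr(n^{-\beta/(2\beta+d)})$ under Gaussian errors exists for $q>q_0$ and does not exist for $q<q_0$. For cubic splines, $\beta=2$ and $d=1$, so $(q_0,q_-,q_+)=(5/3,20/11,20/9)$.
\end{example}

\section{Conclusions}\label{sec:conclusions}

Under Assumptions \ref{A1} and \ref{A2}, the sub-Gaussian condition for the global bootstrap region can be replaced by polynomial moment conditions with sharp exponents. Exactness and validity have different thresholds, and they favor different weights. For periodic splines with uniform design and rate-optimal tuning, no weight law of the kind considered here is both exact for all $q>2$ and valid for some $q<2$.

We have not treated the boundary cases in which $D$ has exactly the order of a threshold, nor a data-driven $\lambda$. The constant $\alpha_\omega$ is sufficient, and we do not claim that it is the largest possible. Our results concern covariate shift only. For limits on honest inference when the source parameters are unrestricted, see \citet{ml}.

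\section{Proofs}\label{sec:proofs}

The letters $c,C$ denote positive constants that do not depend on $n$, and $n$ is taken large. The symbols $O_\Pr$ and $o_\Pr$ refer to the joint law of data and weights. By Markov's inequality, an event of joint probability $o(1)$ has $\Pr_*$-probability $o_\Pr(1)$. For operators and matrices, $\|\cdot\|$ is the operator norm. Vectors are multiplied coordinatewise, and $|\cdot|_2$ is the Euclidean norm. Every $q$-model is a $q'$-model for $1<q'<q$.

Let $\pi=\Pr_*(T^*\ge T)$. By the definition of $r_\alpha$,
\begin{equation}\label{pvalue}
\{\pi>\alpha\}\subset\{f_*\in\cR_\alpha\}\subset\{\pi\ge\alpha\}.
\end{equation}
Write $K_i=K_{X_i}$, $\widehat\Sigma=n^{-1}\sum_iK_i\otimes K_i$ and $\Sigma=\E\widehat\Sigma$. Then $V(f,g)=\langle\Sigma f,g\rangle$ and $\Sigma+\cP_\lambda=\mathrm{id}$. Put $A(x,y)=V(K_x,K_y)$ and $A_{ij}=A(X_i,X_j)$. Assumption \ref{A1} gives
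\begin{equation}\label{basic}
\begin{gathered}
c\le\|\Sigma\|\le1,\qquad \tr\Sigma\le CD,\qquad A_{ii}\asymp D,\\
\sum_j\E A(x,X_j)^2=n\langle\Sigma^3K_x,K_x\rangle\le CnD .
\end{gathered}
\end{equation}
For $a,b\in\mathbb R^n$ define
\[
G(a)=\sum_ia_iK_i,\qquad U(a,b)=\sum_{i\ne j}a_ib_jA_{ij},\qquad U(a)=U(a,a),
\]
so that $V(G(a))=\sum_ia_i^2A_{ii}+U(a)$. To treat the loss and its bootstrap version together, let $\chi$ stand for either $\one=(1,\dots,1)$ or $\xi$, and set
\[
T_\one=T,\qquad T_\xi=T^*,\qquad F_\one=G(e)-n\cP_\lambda f_*,\qquad F_\xi=G(\xi e).
\]

\begin{lemma}\label{lem:linear}
Let $\epsilon_n=\sqrt{D\log n/n}$, which is $o(D^{-1/2})$. For any errors,
\[
n^2T_\chi=V(F_\chi)+O_\Pr(\epsilon_n)(\|F_\one\|^2+\|F_\xi\|^2).
\]
\end{lemma}

\begin{proof}
We use Bernstein's inequality with intrinsic dimension (\citealp[Theorem 7.7.1]{tropp}; see \citealp{minsker} for the passage to Hilbert spaces). It states that if $M_i$ are independent, centered and self-adjoint, $\|M_i\|\le b$, $\sum_i\E M_i^2\preceq\Xi$ and $v=\|\Xi\|$, then for $t\ge\sqrt v+b/3$,
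\[
\Pr\Big(\Big\|\sum_iM_i\Big\|>t\Big)\le\frac{8\tr\Xi}{v}\exp\Big(-\frac{t^2/2}{v+bt/3}\Big).
\]
Let $\Gamma_\omega=n^{-1}\sum_i\omega_iK_i\otimes K_i-\Sigma$ and $\Gamma=\widehat\Sigma-\Sigma$. Taking $b=CD$ and $\Xi=CnD\Sigma$ gives $\|\Gamma\|+\|\Gamma_\omega\|=O_\Pr(\epsilon_n)$. The normal equations are
\[
n(\mathrm{id}+\Gamma)(\widehat f-f_*)=F_\one,\qquad n(\mathrm{id}+\Gamma_\omega)(\widehat f^\omega-f_*)=F_\one+F_\xi .
\]
Thus $n(\widehat f-f_*)-F_\one$ and $n(\widehat f^\omega-\widehat f)-F_\xi$ have norm $O_\Pr(\epsilon_n)(\|F_\one\|+\|F_\xi\|)$. Finally, $\|g\|_\ep^2=V(g)+\langle\Gamma g,g\rangle$.
\end{proof}

The next lemma will be applied to truncated errors.

\begin{lemma}\label{lem:clt}
Let $u_i$ be a function of $(X_i,e_i)$ with
\[
\E[u_i\mid X_i]=0,\qquad |u_i|\le2\tau,\qquad c\le\E[u_i^2\mid X_i]\le\bar\sigma^2,
\]
where $\tau$ and $\bar\sigma$ may depend on $n$. Put $\zeta_i=u_i\Sigma^{1/2}K_i$, $\Omega_i=\E[\zeta_i\otimes\zeta_i]$, $\Omega=\sum_i\Omega_i$ and $s^2=2\tr\Omega^2$.
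\begin{itemize}
\item[(1).] We have $\Omega\preceq n\bar\sigma^2\Sigma^2$, $s\ge cn\sqrt D$, $\E U(\chi u)^2\le s^2$ and $\E\|G(\chi u)\|^2\le C\sqrt D\,s$.
\item[(2).] If $D\tau^2+n\bar\sigma^2=o(s)$, then $U(u)/s\to N(0,1)$ in distribution. Moreover, for every data-dependent vector $a$ with $|a|_2\le Cs$,
\[
\sup_x\Big|\Pr_*\Big(\sum_ia_i\eta_i+U(\xi u)\ge x\Big)-\E_*\Phi\Big(\frac{\sum_ia_i\eta_i-x}{s}\Big)\Big|=o_\Pr(1),
\]
where $\Phi$ is the standard normal distribution function.
\end{itemize}
\end{lemma}

\begin{proof}
(1). The bound on $\Omega$ is immediate. By the Cauchy--Schwarz inequality, $\langle\Sigma^2K_i,K_i\rangle\ge A_{ii}^2/\|K_i\|^2\ge cD$. Hence
\[
cD\sum_i\E u_i^2\le\tr(\Sigma\Omega)\le(\tr\Sigma^2)^{1/2}(\tr\Omega^2)^{1/2}\le C\sqrt D\,s .
\]
This gives the lower bound on $s$ and the bound on $\E\|G(\chi u)\|^2\le CD\sum_i\E u_i^2$. Also $\E U(\chi u)^2=s^2-2\sum_i\tr\Omega_i^2$.

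(2). We have $\sum_i\tr\Omega_i^2\le CnD^2\bar\sigma^4=o(s^2)$, so $\var U(u)\sim s^2$. Let $B_{ij}=\langle\zeta_i,\zeta_j\rangle/s$ for $i\ne j$, and $B_{ii}=0$. With sums over distinct indices, define
\[
G_1=\sum\E B_{ij}^4,\qquad G_2=\sum\E B_{ij}^2B_{ik}^2,\qquad G_4=\sum\E B_{ij}B_{jk}B_{kl}B_{li}.
\]
Since $\|\zeta_i\|^2\le CD\tau^2=o(s)$ and $\|\Omega\|=o(s)$,
\[
G_1\le C(D\tau^2/s)^2\to0,\qquad G_2\le CD\tau^2\|\Omega\|/s^2\to0 .
\]
Next, $s^4G_4=\sum\tr(\Omega_i\Omega_j\Omega_k\Omega_l)$. By inclusion and exclusion, this is a fixed linear combination of unrestricted sums in which some indices are identified. Each such sum is at most $\|\Omega\|^2\tr\Omega^2$ in absolute value. Indeed, $0\preceq\Omega_i\preceq\Omega$ and $\sum_i\tr\Omega_i^2\le\tr\Omega^2$, and positive operators $P,Q$ satisfy
\[
0\le\tr(PQPQ)\le\tr(P^2Q^2)\le\|P\|\|Q\|\tr(PQ).
\]
Thus $G_4\to0$.

Proposition 3.2 of \citet{dejong} states that a sum $\sum_{i<j}B_{ij}$ of degenerate kernels of independent variables is asymptotically normal if $G_1,G_2,G_4$ are of smaller order than its squared variance. This proves the first assertion. For the Frobenius norm we have $\var\|B\|_F^2\le C(G_1+G_2)$, and also $\E\tr B^4\le C(G_1+G_2)+|G_4|$. Therefore, in probability,
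\begin{equation}\label{matrix}
2\|B\|_F^2\to1,\qquad\|B\|\to0 .
\end{equation}

Now $U(\xi u)/s=\xi^\top B\xi$. After conditioning on the data and replacing $a$ by $a/s$, it suffices to treat deterministic $B$ satisfying \eqref{matrix} and deterministic $a$ with $|a|_2\le C$.

At most $C/\|B\|$ indices have $|a_i|>\|B\|^{1/2}$. Deleting their rows and columns changes $\xi^\top B\xi$ by a centered term of variance $O(\|B\|)$. Their contribution to $\sum a_i\eta_i$ is then independent of everything else. For the remaining indices, replace $(\xi_i,\eta_i)$ one at a time by centered Gaussian pairs $(g_i,g_i')$ with the same covariance. The diagonal of $B$ is zero, so both forms are affine in each pair. By Taylor's formula, their joint characteristic function at a fixed argument changes by at most
\[
C\sum_i\Big\{\Big(\sum_jB_{ij}^2\Big)^{3/2}+|a_i|^3\Big\}\le C(\|B\|+\|B\|^{1/2})\to0 .
\]
By diagonalization and \eqref{matrix}, $g^\top Bg\to N(0,1)$. Projecting $g$ orthogonally to $a$ makes this form independent of $\sum a_ig_i'$. The projection alters $B$ by a matrix of rank at most two and norm at most $2\|B\|$, so it alters the form by $o_\Pr(1)$.

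It follows that the characteristic functions of $\xi^\top B\xi+\sum a_i\eta_i$ and $N+\sum a_i\eta_i$, with $N$ an independent standard normal, differ by $o(1)$. Both sequences are tight and the second has a uniformly bounded density. Their distribution functions therefore differ by $o(1)$ uniformly.
\end{proof}

All counterexamples below have errors $Z_i+\varepsilon_i$. Here $Z_i$ is standard normal, and $\varepsilon_i$ is independent of it, centered, bounded for each $n$, and satisfies $\E|\varepsilon_i|^q\to0$. Such errors satisfy Assumption \ref{A3} for large $n$.

\begin{proof}[Proof of Theorem \ref{thm:exact}]
Take $\tau=\log n$, and let $u_i$ be $e_i1\{|e_i|\le\tau\}$ minus its conditional mean given $X_i$. Then $\E[(e_i-u_i)^2\mid X_i]\le L\tau^{2-q}\to0$. Both parts of Lemma \ref{lem:clt} apply, with $\bar\sigma^2=L$ and $s\asymp n\sqrt D$.

By \eqref{basic}, $\E\{U(\chi e)-U(\chi u)\}^2=o(n^2D)$. Assumption \ref{A2} gives $n^2V(\cP_\lambda f_*)=o(s)$ and
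\[
\E V(G(e),n\cP_\lambda f_*)^2\le Cn^3\|\cP_\lambda f_*\|^2=o(s^2).
\]
Also $\E\|F_\chi\|^2\le CnD$. Lemma \ref{lem:linear} now yields
\begin{equation}\label{expand1}
n^2(T^*-T)=\Delta+U(\xi u)-U(u)+o_\Pr(s),\qquad\Delta=\sum_i\eta_ie_i^2A_{ii}.
\end{equation}
For double-or-nothing weights, $\Delta=0$. In general, since $q\le4$, the conditional standard deviation of $\Delta$ is at most $CD(\sum_i|e_i|^q)^{2/q}=O_\Pr(Dn^{2/q})$. This is $o_\Pr(s)$ under the condition of Part (2). In both cases Lemma \ref{lem:clt} gives $\pi=\Phi(-U(u)/s)+o_\Pr(1)$, which is asymptotically uniform on $[0,1]$. Parts (1) and (2) follow from \eqref{pvalue}.

For Part (3), let $f_*=0$. Let $\varepsilon_i$ take each of the values $\pm b$ with probability $\rho/(2n)$ and be zero otherwise, where $b=(n/\rho^2)^{1/q}$. Choose $\rho\to\infty$ so slowly that $\rho\le\log n$ and
\[
\frac{Db^2}{n\sqrt D}=\rho^{-4/q}\sqrt D\,n^{2/q-1}\to\infty .
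\]
Then $\E|\varepsilon_i|^q=1/\rho$. With probability tending to one, $\max_i|Z_i|\le b/2$ and at least $\rho/2$ of the $\varepsilon_i$ are nonzero. On this event the conditional standard deviation of $\Delta$ is at least $c\sqrt\rho Db^2$, which dominates $s$, while each summand is at most $CDb^2$ in absolute value. Lindeberg's theorem and \eqref{expand1} give $\pi\to1/2$ in probability. As $\alpha<1/2$, the coverage tends to one.
\end{proof}

With heavier tails the diagonal term need not be approximately normal, and adding an independent centered variable to a normal one can lower an upper quantile. The next lemma excludes this at the levels we use.

\begin{lemma}\label{lem:quantile}
Let the weights be ordinary.
\begin{itemize}
\item[(1).] We have $p_\omega\ge1/(3\kappa)$. For the law \eqref{ssjweights}, $p_\omega\ge6/107$.
\item[(2).] If $\alpha<\alpha_\omega$ and $z=\Phi^{-1}(1-\alpha)$, then $\E\Phi(\sigma S_a-z)\ge\alpha$ for all $\sigma\ge0$ and all nonnegative unit vectors $a$.
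\end{itemize}
\end{lemma}

\begin{proof}
(1). The variable $S=S_a$ has mean zero, variance one and fourth moment at most $\kappa$. H\"older's inequality gives $\E S_+=\E|S|/2\ge1/(2\sqrt\kappa)$. Applying $\min(y_+,1)\ge y_+-y^4/6$ at $y=S/\sqrt\kappa$ gives the first bound.

For \eqref{ssjweights}, $\E\xi_1^{2j}=(3+9^j)/(8j+4)$. The second, third and fourth moments of $\eta_1$ are therefore $16/5$, $544/35$ and $10496/105$, and $\kappa=205/21$. Thus
\[
\E S^3\ge2.7\sum_ia_i^3,\qquad \E S^4=3+(\kappa-3)\sum_ia_i^4\le3+3\E S^3 .
\]
The polynomial $P(y)=y(y+1)^2(5-y)=-y^4+3y^3+9y^2+5y$ then has $\E P(S)\ge6$. It satisfies $P(y)\le32y_+$. Its maximum, at $y=(13+\sqrt{249})/8$, is less than $107$. Since $32\sqrt\kappa<107$, we get $P(y)\le107\min(y_+/\sqrt\kappa,1)$, which proves the second bound.

(2). Let $g(x)=\Phi(x-z)$, $\varphi=\Phi'(z)$ and $x_0=(1-2\alpha)/\varphi$. Then
\[
g(0)=\alpha,\qquad g(2z)=1-\alpha,\qquad g'(x)=\varphi e^{zx-x^2/2}.
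\]
As $\alpha<1/8$, we have $z>1$ and $x_0>3$.

Suppose first that $\kappa\sigma^2>x_0^2$. Since $g'\ge\varphi$ on $[0,2z]$, for $x\ge0$ we have
\[
g(x)\ge\alpha+(1-2\alpha)\min(x/x_0,1)\ge(1-\alpha)\min(x/x_0,1).
\]
Hence $\E g(\sigma S)\ge(1-\alpha)p_\omega\ge\alpha$.

Suppose next that $\kappa\sigma^2\le x_0^2$. The function $m(x)=x^2(1-x^2/x_0^2)/(2x_0)$ has $\E m(\sigma S)\ge0$. It therefore suffices to prove that
\[
k(x):=\frac{g(x)-\alpha}{\varphi}-x\ \ge\ m(x)\qquad\text{for all }x .
\]
For $0\le x\le2z$, the inequality $e^y-1\ge y$ gives $k(x)\ge zx^2/2-x^3/6\ge zx^2/6\ge m(x)$. For $x\ge2z$,
\[
k(x)\ge x_0-x\ge(x_0-x)\frac{x^2(x_0+x)}{2x_0^3}=m(x).
\]
Finally, for $y\ge0$ and $r=y/x_0$,
\[
\frac{d}{dy}k(-y)\ge1-e^{-zy}\ge\frac{3r}{1+3r}\ge r(1-2r^2)=m'(y).
\]
Integrating and using that $m$ is even covers negative $x$.
\end{proof}

For $q\le2$ we truncate at a level adapted to the error laws, and compare the remainders with a random scale. Let $\rho\to\infty$ be a sequence with $\rho\le D^{1/4}$, and define
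\[
\tau_0=(\rho^4n/D)^{1/q},\qquad\tau=\inf\Big\{t\ge\tau_0:\sum_i\Pr(|e_i|>t)\le\rho\Big\}.
\]
Put $I_i=1\{|e_i|>\tau\}$ and
\[
w_i=e_iI_i,\qquad m_i=-\E[w_i\mid X_i],\qquad u_i=e_i-w_i-m_i,\qquad v_i=u_i+w_i .
\]
We have $|m_i|\le\E[|w_i|\mid X_i]\le L\tau^{1-q}\to0$. Thus $|u_i|\le2\tau$, $|u_i|\le|v_i|$, $|w_i|\le2|v_i|$ and $\E[|u_i|\mid X_i]\ge1/(2L)$. Lemma \ref{lem:clt}(1) applies with $\bar\sigma^2=L\tau^{2-q}$, and we take $s$ and $\Omega$ from it. Since $\tau\ge\tau_0$,
\begin{equation}\label{floor}
n\bar\sigma^2\le LD\tau^2/\rho^4,\qquad\Pr(I_i=1\mid X_i)\le LD/(\rho^4n).
\end{equation}
Finally, set
\[
W=\Big(\sum_iv_i^4A_{ii}^2\Big)^{1/2},\qquad J=n^{2/q}+n^2\|\cP_\lambda f_*\|^2 .
\]

\begin{proposition}\label{prop}
Under Assumptions \ref{A1} and \ref{A3} with $1<q\le2$,
\begin{align}
D\tau^2&\le\rho^8J+o_\Pr(W),\label{level}\\
n^2T_\chi&=\sum_i\chi_i^2v_i^2A_{ii}+U(\chi u)+o_\Pr(s+W)+O_\Pr(\rho^8J).\label{expand2}
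\end{align}
\end{proposition}

\begin{proof}
If $\tau=\tau_0$, then $D\tau^2=\rho^{8/q}n^{2/q}D^{1-2/q}\le\rho^8J$. If $\tau>\tau_0$, then $\sum_i\Pr(|e_i|\ge\tau)\ge\rho$. By Chebyshev's inequality, with probability at least $1-4/\rho$ there are then at least $\rho/2$ indices with $|v_i|\ge\tau/2$. On this event $W\ge c\sqrt\rho D\tau^2$. This proves \eqref{level}.

Decompose
\[
F_\chi=G(\chi u)+G(\chi w)+H_\chi,\qquad H_\one=G(m)-n\cP_\lambda f_*,\qquad H_\xi=G(\xi m).
\]
We have $\sum_i\E I_i\le\rho$. H\"older's inequality gives $m_i^2\le C\Pr(I_i=1\mid X_i)^{2-2/q}$, and the exponent lies in $(0,1]$. By Jensen's inequality,
\[
\E|m|_2^2\le Cn(\rho/n)^{2-2/q}\le C\rho n^{2/q-1}.
\]
Since $\|G(a)\|^2\le n\|\widehat\Sigma\||a|_2^2$ and $\|\widehat\Sigma\|=O_\Pr(1)$, it follows that
\begin{equation}\label{Hbound}
V(H_\chi)\le\|H_\chi\|^2=O_\Pr(\rho J).
\end{equation}
The vector $w$ has $O_\Pr(\rho)$ nonzero entries. The Cauchy--Schwarz inequality therefore gives
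\begin{equation}\label{wbound}
D|w|_2^2=O_\Pr(\rho^{1/2})W,\qquad\|G(\chi w)\|^2\le CD\Big(\sum_i|w_i|\Big)^2=O_\Pr(\rho^{3/2})W .
\end{equation}

Now expand
\begin{align*}
V(F_\chi)={}&\sum_i\chi_i^2v_i^2A_{ii}+U(\chi u)+V(H_\chi)\\
&+U(\chi w)+2U(\chi w,\chi u)+2V(G(\chi u),H_\chi)+2V(G(\chi w),H_\chi).
\end{align*}
We bound the four terms on the second line in order. By \eqref{basic} and \eqref{floor}, $\E\sum_{i\ne j}I_iI_jA_{ij}^2\le CD^2/\rho^3$. Hence
\[
|U(\chi w)|\le C|w|_2^2\Big(\sum_{i\ne j}I_iI_jA_{ij}^2\Big)^{1/2}=O_\Pr(W/\rho).
\]
Given $(X_i,e_i)$, the sum $N_i=\sum_{j\ne i}\chi_ju_jA_{ij}$ has independent centered terms and variance at most $CnD\bar\sigma^2$. Hence
\[
|U(\chi w,\chi u)|\le C|w|_2\Big(\sum_iI_iN_i^2\Big)^{1/2}
=O_\Pr\big(\rho^{3/4}\sqrt{Wn\bar\sigma^2}\big)=O_\Pr\Big(\frac{W+D\tau^2}{\rho}\Big).
\]
The element $H_\chi$ is a function of the covariates and the weights. Given these, $V(G(\chi u),H_\chi)$ is centered with variance at most $Cn\bar\sigma^2\|\widehat\Sigma\|\|H_\chi\|^2$. It is therefore $O_\Pr(D\tau^2/\rho^4+\rho J)$. Lastly, \eqref{Hbound} and \eqref{wbound} give
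\[
V(G(\chi w),H_\chi)=O_\Pr\big(\sqrt{\rho^{5/2}WJ}\big)=O_\Pr(W/\rho+\rho^4J).
\]

By Lemma \ref{lem:clt}(1), \eqref{Hbound} and \eqref{wbound}, the remainder in Lemma \ref{lem:linear} is
\[
O_\Pr(\epsilon_n)(\sqrt D\,s+\rho^{3/2}W+\rho J)=o_\Pr(s+W+J).
\]
Collecting these bounds and using \eqref{level} proves \eqref{expand2}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:valid}]
(1). We may assume $q\le2$. The hypotheses give $J=o(n\sqrt D)$, so we can choose $\rho$ with $\rho^8J=o(n\sqrt D)$. Then $\rho^8J=o(s)$, and Proposition \ref{prop} gives
\begin{equation}\label{expand3}
n^2(T^*-T)=\Delta+U(\xi u)-U(u)+o_\Pr(s+W),\qquad\Delta=\sum_i\eta_iv_i^2A_{ii}.
\end{equation}
Given the data, $\Delta=W(\E\eta_1^2)^{1/2}S_a$ for a nonnegative unit vector $a$. Fix $\alpha'\in(\alpha,\alpha_\omega)$ and a large constant $M$, and let $E=\{W>Ms\}$. We bound the probability of $\{\pi\le\alpha\}$ on $E$ and on $E^c$.

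For $t>0$ we have $\Pr(S_a>t)\ge p_\omega-t$, and $p_\omega>\alpha'$. So there is a constant $t'>0$, not depending on $M$, such that $\Pr_*(\Delta>t'W)\ge\alpha'$ on $E$. By \eqref{expand3} and Lemma \ref{lem:clt}(1), the event
\[
E'=E\cap\{|n^2(T^*-T)-\Delta|>t'W\}
\]
has probability at most $C/M^2+o(1)$. On $E$ we have $\pi\ge\alpha'-\Pr_*(E')$. Markov's inequality gives
\begin{equation}\label{onE}
\Pr(E,\ \pi\le\alpha)\le C/M^2+o(1),
\end{equation}
with $C$ independent of $M$.

For $E^c$, it suffices to consider subsequences on which $D\tau^2/s$ has a limit in $[0,\infty]$. If the limit is positive, \eqref{level} forces $W/s\to\infty$ in probability, so $\Pr(E^c)\to0$. If the limit is zero, then Lemma \ref{lem:clt}(2) applies by \eqref{floor}. Use it with $a_i=v_i^2A_{ii}1_{E^c}$. The remainder in \eqref{expand3} is $o_\Pr(s)$ on $E^c$, so on this event
\[
\pi=\E_*\Phi\big(\{\Delta-U(u)\}/s\big)+o_\Pr(1).
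\]
By Lemma \ref{lem:quantile}(2), the expectation is at least $\alpha'$ whenever $U(u)/s\le\Phi^{-1}(1-\alpha')$. The latter event has probability tending to $1-\alpha'$. In either case, $\limsup\Pr(E^c,\pi\le\alpha)\le\alpha'$. Add \eqref{onE}, let $M\to\infty$ and then $\alpha'\downarrow\alpha$, and apply \eqref{pvalue}.

(2). Under normal errors, \eqref{expand1} with $q=4$ gives $T^*-T=O_\Pr(\sqrt D/n)$. Thus $r_\alpha$ satisfies \eqref{tight}, and it suffices to treat a general $\widehat r$.

The hypothesis forces $q<2$. For $\mu>0$ and $p=1/(\rho n)$, let $\varepsilon_i=\mu(b_i/p-1)$, where the $b_i$ are independent Bernoulli$(p)$ variables. Then
\begin{equation}\label{hidden}
(\E|\varepsilon_i|^q)^{2/q}\le4\rho\mu^2n^{2-2/q},\qquad\Pr(\varepsilon_i=-\mu\text{ for all }i)\ge1-1/\rho .
\end{equation}
At a fixed point $x$ we have $K(x,x)\le C/\lambda$, so Assumption \ref{A1} implies $\lambda=O(1/D)$. The constant functions $\pm\mu$ therefore satisfy
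\begin{equation}\label{constbias}
\|\cP_\lambda\mu\|^2\le\lambda\mu^2\|1\|_\cH^2\le C\mu^2/D .
\end{equation}

Take $\mu^2=\rho\sqrt D/n$, where $\rho\to\infty$, $\rho\le D^{1/4}$ and $\rho^2\sqrt D\,n^{1-2/q}\to0$. The model with $f_*=0$ and errors $Z_i+\varepsilon_i$ is then a $q$-model. By \eqref{hidden}, its total variation distance from the reference model $Y_i=-\mu+Z_i$ tends to zero. The reference model satisfies Assumption \ref{A2} by \eqref{constbias}. It remains to show that, in the reference model, the region excludes the zero function with probability tending to one.

Let $\mathbf H$ be the smoother matrix, so $0\preceq\mathbf H\preceq\mathbf I$. The minimum of the penalized criterion for the response vector $\one$ equals $n^{-1}\one^\top(\mathbf I-\mathbf H)\one$, and it is at most $\lambda\|1\|_\cH^2$. Hence
\[
\frac1n\sum_i\{\widehat f(X_i)+\mu\}=\frac1n\one^\top\mathbf HZ+\frac\mu n\one^\top(\mathbf I-\mathbf H)\one=O_\Pr(n^{-1/2})+O(\lambda\mu)=o_\Pr(\mu).
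\]
In the reference model $T=\|\widehat f+\mu\|_\ep^2$, so $\|\widehat f\|_\ep^2=T+\mu^2(1+o_\Pr(1))$. By \eqref{tight}, this exceeds $\widehat r^{\,2}$ with probability tending to one.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sign}]
Here $A(x,y)=A_0(x-y)$, where
\[
A_0(x)=(1+\lambda)^{-2}\sum_{\nu\in\mathbb Z^d}\psi(\ell\nu)e^{2\pi\mathrm i\nu\cdot x},\qquad\psi(t)=(1+|2\pi t|^{2\beta})^{-2},
\]
and $\ell=\{\lambda/(1+\lambda)\}^{1/(2\beta)}\asymp D^{-1/d}$. The function $\psi$ is smooth, and it and all its derivatives are integrable. Its inverse Fourier transform $\check\psi$ is thus integrable. The function $(1+\lambda)^2A_0$ is the periodization of $\ell^{-d}\check\psi(\cdot/\ell)$. With $|x|$ denoting distance to zero on the torus, we get
\begin{equation}\label{local}
\int A_0\to1,\qquad\int A_0^2\le CD,\qquad\int_{|x|>t_n\ell}|A_0|\to0\quad\text{whenever }t_n\to\infty .
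\end{equation}

Choose $\rho\to\infty$ with $\rho\le\log n$ and $\rho^2\epsilon_n\sqrt D\to0$. Put
\[
k_1=\sqrt D/\rho^2,\qquad k_2=\rho\sqrt D,\qquad\Lambda^2=\rho^3n\sqrt D .
\]
Let $x_i$ equal $\Lambda/k_1$ with probability $k_1/n$, and let $y_i$ equal $\Lambda/k_2$ with probability $k_2/n$. They are zero otherwise, and all are independent. Take $f_*=0$ and $e_i=Z_i+x_i-y_i$. The sizes are chosen so that many negative outliers fall close to one another, while no positive outlier falls close to any other outlier.

We have $\E x_i=\E y_i=\Lambda/n$, $\E x_i^2=\rho^5$ and $\E y_i^2=\rho^2$. For $q<2$,
\[
\E x_i^q=\rho^{5q/2}(k_1/n)^{1-q/2}\to0,\qquad\E y_i^q=\rho^q(k_2/n)^{1-q/2}\to0 .
\]
So this is a $q$-model. Also $\epsilon_n\E\|F_\chi\|^2\le C\epsilon_nnD\rho^5=o(\Lambda^2)$. Since $\xi_i^2=1$, Lemma \ref{lem:linear} gives
\begin{equation}\label{signexp}
n^2(T^*-T)=U(\xi e)-U(e)+o_\Pr(\Lambda^2).
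\end{equation}
With $g=Z-y$, decompose
\begin{equation}\label{three}
U(\chi e)=U(\chi x,\chi(x-2y))+2U(\chi x,\chi Z)+U(\chi g).
\end{equation}

Call a pair $i\ne j$ close if $|X_i-X_j|\le\rho^{1/(2d)}\ell$. The expected number of close pairs with $x_i(x_j+y_j)\ne0$ is at most $Ck_1(k_1+k_2)\sqrt\rho/D\le C/\sqrt\rho$. By \eqref{local}, the sum of $x_i(x_j+2y_j)|A_{ij}|$ over pairs that are not close has expectation $o(\Lambda^2)$. The first term in \eqref{three} is therefore $o_\Pr(\Lambda^2)$ for both choices of $\chi$.

For i.i.d.\ pairs $(a_i,b_i)$ independent of the covariates, Hoeffding's decomposition and \eqref{local} give
\begin{align*}
\E U(a,b)&=(1+o(1))\,n^2\,\E a_1\,\E b_1,\\
\var U(a,b)&\le Cn^2D\,\E a_1^2\,\E b_1^2+Cn^3\{(\E a_1)^2\E b_1^2+(\E b_1)^2\E a_1^2\}.
\end{align*}
The last two terms in \eqref{three} thus have variance at most $C(\rho^5n^2D+\rho^2n\Lambda^2)=o(\Lambda^4)$. Their means vanish, except that $\E U(g)\sim\Lambda^2$. Consequently $U(e)=\Lambda^2(1+o_\Pr(1))$ and $U(\xi e)=o_\Pr(\Lambda^2)$. By \eqref{signexp}, $\Pr_*(T^*\ge T)\to0$ in probability, and \eqref{pvalue} finishes the proof.
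\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:order}]
(1). Now $J=o(nD)$. Choose $\rho$ in Proposition \ref{prop} so that $\rho^8J=o(nD)$. Let
\[
Q=\sum_iv_i^2A_{ii},\qquad Q_0=\sum_iu_i^2A_{ii}.
\]
Then $W\le Q$ and $Q_0\le Q$. Moreover $\E Q_0=\tr\Omega\ge cnD$ and $\var Q_0\le CD\tau^2\tr\Omega$. Chebyshev's inequality and \eqref{level} give
\[
\tr\Omega\le2Q+O_\Pr(D\tau^2),\qquad D\tau^2\le o(\tr\Omega)+o_\Pr(Q).
\]
Hence $\tr\Omega=O_\Pr(Q)$, and both $D\tau^2$ and $\rho^8J$ are $o_\Pr(Q)$. By \eqref{floor}, $s^2\le2n\bar\sigma^2\tr\Omega=o_\Pr(Q^2)$. Since $\chi_i^2=1$, \eqref{expand2} becomes $n^2T_\chi=Q(1+o_\Pr(1))$. Thus $T^*/T\to1$ in probability, and so $r_\alpha^2/T\to1$ in probability. Under normal errors, Lemma \ref{lem:linear} gives $T=O_\Pr(D/n)$.

(2). Use the perturbation in \eqref{hidden} with $\mu^2=\rho D/n$, where $\rho\to\infty$, $\rho\le D^{1/4}$ and $\rho^2Dn^{1-2/q}\to0$. By \eqref{hidden} and \eqref{constbias}, the mean $f_*=\mu$ and the errors $Z_i+\varepsilon_i$ form a $q$-model. Its total variation distance from the $q$-model $Y_i=Z_i$ tends to zero. In the latter model, a valid region therefore contains both constant functions $0$ and $\mu$ with probability at least $1-2\alpha-o(1)$. Their distance is $\mu=\sqrt{\rho D/n}$.
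\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:fixed}]
All three counterexamples have $f_*=0$ and errors $Z+\varepsilon$, with $\varepsilon$ bounded for each $n$, centered, and tending to zero in $L_q$. For the region $\cR_\alpha$, their proofs remain valid, with a larger $L$ if necessary, when $Z$ is a standard normal plus a fixed independent bounded centered variable.

Set $n_0=1$. We can thus choose increasing sample sizes $n_k$ and independent perturbations $\varepsilon^{(k)}$ inductively, with two properties. First, $(\E|\varepsilon^{(k)}|^q)^{1/q}\le2^{-k}/n_{k-1}$. Second, at sample size $n_k$ and with error law that of $Z+\sum_{j\le k}\varepsilon^{(j)}$, the coverage is within $1/k$ of the stated limit.

The series $e=Z+\sum_{j\ge1}\varepsilon^{(j)}$ converges in $L_q$ and has mean zero. Shifting a standard normal by $t$ changes its law by at most $|t|$ in total variation. The terms with $j>k$ therefore change the law of a sample of size $n_k$ by at most $n_k\sum_{j>k}\E|\varepsilon^{(j)}|\le2^{-k}$. The law of $e$ has the required property along $(n_k)$.
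\end{proof}

\end{document}
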